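\documentclass[10pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\title[Exact controllability via aquatic control]{Exact controllability to trajectories via aquatic control in a two-stage age-structured mosquito model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} We study the aquatic and female stages of the age-structured logistic mosquito model of Bargo and Simpor\'e, when fertility is not limited by males and crowding acts only through the logistic terms. The sole control is a scalar mortality rate $P(t)$, common to all aquatic ages. The net emergence and fertility functions are assumed smooth apart from power-type behaviour at the maximal ages, and one value of the ratio of the two exponents is excluded. We prove that every positive population can be steered exactly, in both age distributions, onto every smooth positive trajectory within four life cycles, by a bounded control of unrestricted sign. In less than one life cycle controllability fails even locally, and this bound is sharp near non-resonant steady states. In a constant environment with adult competition, a steady state can be reached exactly in finite time with $0\le P\le P_{\max}$, provided that $P_{\max}$ exceeds the eradication threshold and that the target and all smaller steady states require a positive control.

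\section{\bf Introduction}

Larvicides, drainage and larvivorous fish act on mosquitoes while they are still in the water, whereas disease is carried by adult females. How much authority such measures give over the whole population is therefore a basic question of vector control. Bargo and Simpor\'e \cite{BS} cast it in an age-structured logistic model, in which these measures are merged into one scalar mortality rate. They studied asymptotic stabilization and tracking, and left exact and null controllability as open problems.

There are reasons to expect a negative answer. In the age-structured chemostat and its relatives \cite{KK,SKK,Veil}, a scalar mortality only rescales the population. The normalized age profile is beyond its reach, and convergence is asymptotic. Scalar multiplicative controls in infinite dimension also meet the general obstruction of \cite{BMS}, which has been circumvented for Schr\"odinger, wave and parabolic equations \cite{BL,ACU}.

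Exact controllability results for age-structured populations use additive controls, distributed in age or placed at birth \cite{BIM,HMT,MTZ,TSST,Olive}. Frequency criteria are available for linear difference delay equations, again with additive inputs \cite{CFMS,Fueyo}. Multiplicative controls have been studied for stabilization and optimization \cite{KK,YWL}. We know of no earlier result in which a scalar mortality rate steers an age distribution exactly.

This work proves such a result for the aquatic and female compartments, under the assumptions on the life tables stated in Section~\ref{sec2}. The control can reshape the age distributions because it is confined to one stage of the life cycle. We obtain local exact controllability to smooth positive trajectories, with the minimal time at non-resonant steady states. We then obtain global exact controllability in a time independent of the data, when the sign of the control is free. Finally, in a constant environment, we reach steady states under explicit bounds on the control.

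Several classical ideas enter the proofs. The integrating factors are those of separable population models \cite{BI}. We use Sobolev spaces of variable order \cite{Unt}, the compactness--uniqueness method (see \cite{Olive}), relaxed controls \cite{Warga}, and motion along a path of steady states \cite{CT,PZ}. Directions missed by the linearization are recovered at second order, in the spirit of \cite{Avakov,CC,Cerpa}. What is new is the reduction of the controlled model to the single equation \eqref{R}, an approximate right inverse for its linearization, and a positivity argument that recovers all missing directions along any smooth positive trajectory.

{\bf Section \ref{sec2}} describes the model, and {\bf Section \ref{sec3}} introduces the tools. The results are stated in {\bf Section \ref{sec4}}. Well-posedness is treated in {\bf Section \ref{sec5}}, and the proofs occupy {\bf Section \ref{sec6}}. {\bf Section \ref{sec7}} lists what remains open.

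\section{\bf Problem setting}\label{sec2}

Let $I(a,t)$ be the density of the aquatic stage and $F(a,t)$ that of adult females, with maximal ages $A_I$ and $A_F$. The length of the life cycle is
\[
L=A_I+A_F .
\]
With $p(t)=\int_0^{A_I}I\,da$ and $N(t)=\int_0^{A_F}F\,da$, the model reads
\begin{equation}\label{model}
\begin{cases}
\partial_tI+\partial_aI+\mu_I(a)I=\big(\Gamma(t)-c(t)p(t)-P(t)\big)I&\text{in }(0,A_I)\times\R_+,\\
\partial_tF+\partial_aF+\mu_F(a)F=-\gamma(t)N(t)F&\text{in }(0,A_F)\times\R_+,\\
I(0,t)=\int_0^{A_F}\beta(a)F(a,t)\,da,\quad F(0,t)=r\int_0^{A_I}w(a)I(a,t)\,da&\text{in }\R_+,\\
I(\cdot,0)=I_0,\quad F(\cdot,0)=F_0 .
\end{cases}
\end{equation}
Here $w$ is the emergence rate, $\beta$ the fertility and $r\in(0,1)$ the sex ratio. The growth rate $\Gamma$, the competition parameter $\gamma$ and the carrying capacity $K$ define $c=\Gamma\gamma/K$. Initial data are nonnegative and square integrable. They are called \emph{positive} if $I_0,F_0>0$ almost everywhere.

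This is the model of \cite{BS} with two simplifications, both also made in the simulations of that paper: $\beta$ does not depend on the males, and $\mu_I$ does not depend on $p$. The males then have no effect on $(I,F)$ and are left out (see Remark~\ref{males}). In \cite{BS} the two maximal ages are equal.

For $j\in\{I,F\}$ let $\pi_j(a)=\exp(-\int_0^a\mu_j)$. The net emergence and fertility functions are
\[
k_I=rw\pi_I,\qquad k_F=\beta\pi_F .
\]
Both $\pi_j$ and $k_j$ are extended by zero outside $[0,A_j)$. We assume throughout:
\begin{itemize}
\item[{\bf(H1)}] $\Gamma,\gamma,K\in L^\infty(\R_+)$, with $\Gamma,\gamma\ge0$, $\inf K>0$ and $\gamma\in C^\infty$.
\item[{\bf(H2)}] $\mu_j\in L^1_{\rm loc}[0,A_j)$ and $w,\beta\in L^\infty$ are nonnegative.
\item[{\bf(H3)}] $k_j(a)=(A_j-a)^{\alpha_j-1}\varphi_j(a)$ on $[0,A_j)$, with real $\alpha_j\ge1$, $\varphi_j\in C^\infty[0,A_j]$ and $\varphi_j(A_j)>0$.
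\item[{\bf(H4)}] $\alpha_I/A_I\ne\alpha_F/A_F$.
\end{itemize}
The kernels may vanish on an initial maturation interval, and the mortalities may blow up like a multiple of $(A_j-a)^{-1}$. The example simulated in \cite{BS} has $A_I=A_F=4$, $w=a(4-a)/16$, $\beta=3.68e^{-a/2}$ and smooth mortalities. It satisfies (H3)--(H4), with $\alpha_I=2$ and $\alpha_F=1$.

\section{\bf Preliminary}\label{sec3}

Given a solution of \eqref{model}, set
\[
E(t)=\exp\int_0^t(P+cp-\Gamma),\qquad G(t)=\exp\int_0^t\gamma N,\qquad q=E/G .
\]
Put $b(t)=E(t)I(0,t)$ and $f(t)=G(t)F(0,t)$ for $t\ge0$. For negative times put $b(-a)=I_0(a)/\pi_I(a)$ and $f(-a)=F_0(a)/\pi_F(a)$. We write $u=(u_I,u_F)=(b,f)$, and call the restrictions of the $u_j$ to $(-A_j,0)$ the \emph{history}. Convolutions include the history: $(k_j*u_j)(t)=\int_0^{A_j}k_j(a)u_j(t-a)\,da$.

\begin{lemma}\label{transf}
For $t\ge0$,
\begin{gather}
I(a,t)=\frac{\pi_I(a)b(t-a)}{E(t)},\qquad F(a,t)=\frac{\pi_F(a)f(t-a)}{G(t)},\label{rep}\\
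b=q\;k_F*f,\qquad f=q^{-1}\,k_I*b,\label{lin}\\
G(t)=G[f](t):=1+\int_0^t\gamma\;\pi_F*f,\qquad P=\frac{q'}{q}+\Gamma-cp+\gamma N .\label{GP}
\end{gather}
Conversely, let $q$ be positive and locally Lipschitz with $q(0)=1$. Then \eqref{rep}--\eqref{GP}, with $E=qG$, define a locally bounded control and the corresponding solution of \eqref{model}.
\end{lemma}

The proof is in Appendix~\ref{app}. Eliminating $q$ from \eqref{lin} leaves one autonomous equation for two unknowns:
\begin{equation}\label{R}
b\,f=(k_I*b)\,(k_F*f),\qquad t\ge0 .
\end{equation}
Competition and seasonality have disappeared from it. The control is recovered from $q=(k_I*b)/f$. By \eqref{rep}, two positive solutions $u,u^+$ give the same state at time $T$ as soon as there are constants $C_I,C_F>0$ with
\begin{equation}\label{match}
u_j=C_ju_j^+\ \text{ on }[T-A_j,\infty)\quad(j=I,F),\qquad G[f](T)=C_F\,G[f^+](T).
\end{equation}
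Indeed, $E=G\,(k_I*b)/f$ then gives $E(T)=C_IE^+(T)$.

A \emph{smooth solution} is a pair of positive functions in $C^\infty(\R)$ that satisfies \eqref{R}. A solution of \eqref{model} is a \emph{regular trajectory} if its pair $(b,f)$ is the restriction of a smooth solution. Positive steady states are regular. So are positive periodic solutions with smooth coefficients and control, since convolution with $k_j$ gains one derivative.

A positive $C^1$ history is \emph{compatible} if the two sides of \eqref{R} have the same value and the same derivative at $t=0$, where $(k_j*u_j)'$ means $k_j*u_j'$. An initial datum is \emph{compatible} if its history is compatible and it satisfies the two boundary conditions of \eqref{model}.

\smallskip
{\bf Steady states.} Suppose that $\Gamma$, $c$ and $\gamma>0$ are constant, and write $\widehat g(\zeta)=\int g(a)e^{-\zeta a}da$. For $\nu\ge0$ define $\lambda(\nu)\in\R$ by $\widehat k_I(\lambda(\nu))\,\widehat k_F(\nu)=1$. This function is smooth and decreasing, and
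\[
u^\nu(t)=\big(\widehat k_F(\nu)e^{\lambda(\nu)t},\ e^{\nu t}\big)
\]
solves \eqref{lin} with $q=e^{(\lambda(\nu)-\nu)t}$. The positive steady states correspond to $f_\nu u^\nu$, where $\nu>0$ and $f_\nu=\nu/(\gamma\widehat\pi_F(\nu))$. They are
\[
I_\nu=f_\nu\widehat k_F(\nu)\pi_Ie^{-\lambda(\nu)a},\qquad F_\nu=f_\nu\pi_Fe^{-\nu a},\qquad P_\nu=\lambda(\nu)+\Gamma-c\int I_\nu\,da ,
\]
and the number of females is $\nu/\gamma$. We have $P_\nu<P_c:=\lambda(0)+\Gamma$, and we call $P_c$ the \emph{eradication threshold}. Define the probability densities
\begin{equation}\label{gj}
g_I=\frac{k_Ie^{-\lambda(\nu)a}}{\widehat k_I(\lambda(\nu))},\qquad g_F=\frac{k_Fe^{-\nu a}}{\widehat k_F(\nu)} .
\end{equation}
The steady state is \emph{non-resonant} if $\zeta=0$ is the only complex solution of $\widehat g_I(\zeta)=\widehat g_F(\zeta)=1$. Each of these two equations has countably many roots. Hence, among all dilations of $g_F$ in age, only countably many are resonant with a given $g_I$.

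\smallskip
{\bf The kernels.} We say that a compactly supported distribution \emph{gains $\alpha$ derivatives}, $\alpha\in\R$, if its Fourier transform is $O((1+|\omega|)^{-\alpha})$. Convolution with it then maps $H^\sigma(\R)$ to $H^{\sigma+\alpha}(\R)$ for every real $\sigma$.

\begin{lemma}\label{kernel}
For small $\varepsilon>0$ there are distributions such that
\[
k_j=k_j^0+k_j^1,\qquad k_j*y_j=\delta_0+y_j^0+y_j^1,
\]
with the following properties.
\begin{center}
\begin{tabular}{c|c|c|c}
&supported in&smooth except at&derivatives gained\\\hline
$k_j^0$&$[0,\varepsilon]$&$0$&$1$\\
$k_j^1$&$[0,A_j]$&$A_j$&$\alpha_j$\\
$y_j$&$[-A_j-\varepsilon,-A_j]$&$-A_j$&$-\alpha_j$\\
$y_j^0$&$[-A_j-\varepsilon,0]$&$0$&$1$\\
$y_j^1$&$[-A_j-\varepsilon,-A_j+\varepsilon]$&$-A_j$&$1-\alpha_j$
\end{tabular}
\end{center}
\end{lemma}

This lemma is also proved in Appendix~\ref{app}. We use three classical facts.
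\begin{itemize}
\item[(F1)] For compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports \cite[Theorem 4.3.3]{Hor}.
\item[(F2)] Let $g$ be a compactly supported probability density on $\R_+$, and let $v_0\in C_c[0,\infty)$. The locally bounded solution of $v(t)=v_0(t)+\int_0^tg(a)v(t-a)da$ tends to $\int v_0/\int ag(a)da$ \cite[Section XI.1]{Feller}.
\item[(F3)] Call a zero of a $C^1$ map between Hilbert spaces \emph{regular} if the differential there is onto. Every map that is sufficiently $C^1$-close near this point has a nearby regular zero. This follows from the inverse function theorem.
\end{itemize}

\section{\bf Main results}\label{sec4}

Let $(\bar I,\bar F)$ be a regular trajectory with control $\bar P$. A control \emph{steers} a datum to it in time $T$ if $(I,F)(\cdot,T)=(\bar I,\bar F)(\cdot,T)$. With $P=\bar P$ afterwards, the two solutions then coincide for all $t\ge T$. Set
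\[
d(I_0,F_0)=\Big\|\frac{I_0}{\bar I(\cdot,0)}-1\Big\|_{H^{7/4}(0,A_I)}+\Big\|\frac{F_0}{\bar F(\cdot,0)}-1\Big\|_{H^{7/4}(0,A_F)} .
\]

\begin{theorem}[Local exact controllability and minimal time]\label{local}
Assume (H1)--(H4), and let $(\bar I,\bar F)$ be a regular trajectory.
\begin{itemize}
\item[(i)] If $T>L+A_I$, there are $d_0,C>0$ such that every compatible datum with $d=d(I_0,F_0)\le d_0$ is steered to $(\bar I,\bar F)$ in time $T$ by a control with $\|P-\bar P\|_{L^\infty(0,T)}\le C\sqrt d$.
\item[(ii)] If the coefficients are constant, $\gamma>0$, and the target is a non-resonant steady state, the same holds for every $T>L$, with $Cd$ in place of $C\sqrt d$.
\item[(iii)] If $T<L$, there are compatible data with arbitrarily small $d$ that no $P\in L^\infty(0,T)$ steers to $(\bar I,\bar F)$ in time $T$.
\end{itemize}
\end{theorem}

The next theorem is the main result. It needs no smallness, smoothness or compatibility of the initial datum, and no spectral condition.

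\begin{theorem}[Global exact controllability]\label{global}
Assume (H1)--(H4) and let $T>3L+A_I$, for instance $T=4L$. Every positive datum in $L^2(0,A_I)\times L^2(0,A_F)$ is steered to every regular trajectory in time $T$ by some real-valued $P\in L^\infty(0,T)$. The same holds for all nonzero nonnegative data once $T$ exceeds a time that depends only on $k_I$ and $k_F$.
\end{theorem}

These controls may be large and negative. The last theorem respects prescribed bounds, the natural case being $P_{\min}=0$.

\begin{theorem}[Constrained controls]\label{constr}
Assume (H1)--(H4), with constant coefficients and $\gamma>0$. Let $\nu^*>0$, and suppose that
\[
P_{\max}>P_c\qquad\text{and}\qquad P_\nu>P_{\min}\quad\text{for all }\nu\in(0,\nu^*].
\]
Then every nonzero nonnegative datum is steered to $(I_{\nu^*},F_{\nu^*})$ in finite time by a control with $P_{\min}\le P\le P_{\max}$.
\end{theorem}

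\begin{remark}
The time in Theorem~\ref{constr} must depend on the datum, because a small population grows at most exponentially when $P\ge P_{\min}$. Some regularity of the target is needed in Theorem~\ref{global}, because \eqref{rep}--\eqref{lin} make $I(\cdot,T)/\pi_I$ Lipschitz for $T>L$. Null controllability by bounded controls never holds, by Proposition~\ref{wp}.
\end{remark}

\section{\bf Well-posedness}\label{sec5}

Solutions are understood along characteristics, as in \cite{GM}. Write $z=k_I*b$ and $x=k_F*f$. The history contributes to $z$ the term
\[
z_0(t)=\int_0^{A_I}k_I(a+t)\frac{I_0(a)}{\pi_I(a)}\,da .
\]
Since $k_I(a+t)\le\|w\|_\infty\pi_I(a)$, this function is continuous on $\R_+$. It vanishes for $t\ge A_I$. The corresponding term $x_0$ of $x$ is continuous and vanishes for $t\ge A_F$.

\begin{proposition}\label{wp}
For $P\in L^\infty_{\rm loc}$ and nonnegative data, \eqref{model} has a unique global nonnegative solution, and $b,f$ are continuous on $\R_+$. For positive data, $b,f>0$ on $\R_+$. For nonzero data, $b,f>0$ after a time that depends only on $k_I$ and $k_F$.
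\end{proposition}

\begin{proof}
The functions $(z,x,E,G)$ solve the Volterra system
\[
z=z_0+k_I*(\one_{t>0}b),\quad x=x_0+k_F*(\one_{t>0}f),\quad E'=(P-\Gamma)E+c\,\pi_I*b,\quad G'=\gamma\,\pi_F*f,
\]
with $b=Ex/G$ and $f=Gz/E$. The nonlinearity is locally Lipschitz for $E,G>0$, so a contraction argument gives a unique local nonnegative solution. It is global because $(p+N)'\le C(p+N)$ on bounded time intervals.

Choose $\varepsilon>0$ with $k_j>0$ on $(A_j-\varepsilon,A_j)$. For positive data, $b$ and $f$ cannot have a first zero. For nonzero data, $f(t')>0$ at some $t'\in(0,L)$. By \eqref{lin} and induction, $f>0$ on $(t'+n(L-2\varepsilon),\,t'+nL)$ for all $n\ge1$. Consecutive intervals overlap once $2n\varepsilon>L$. The positivity of $b$ follows from \eqref{lin}.
\end{proof}

\section{\bf Proof of the main results}\label{sec6}

\subsection{A gluing result}
The controllability statements rest on the following proposition.

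\begin{proposition}\label{glue}
Let $\bar u=(\bar b,\bar f)$ be a smooth solution and $T>L+A_I$. There are $n_0\in\mathbb N$ and $d_0,C>0$ with the following property. Let $u^-$ be a compatible history and $u^+$ a smooth solution with
\[
d:=\sum_j\Big(\|u_j^-/\bar u_j-1\|_{H^{7/4}(-A_j,0)}+\|u_j^+/\bar u_j-1\|_{C^{n_0}[-L,T+1]}\Big)\le d_0 .
\]
Then \eqref{R} has a positive $C^1$ solution $u$ with history $u^-$ that satisfies \eqref{match} and
\[
\|u_j/\bar u_j-1\|_{C^1[-A_j,T]}\le C\sqrt d .
\]
\end{proposition}

Write $u_j=\bar u_j(1+\xi_j)$ and introduce the averaging operators
\[
\cM_jv=\frac{k_j*(\bar u_jv)}{k_j*\bar u_j} .
\]
Equation \eqref{R} becomes $\Psi(\xi)=0$ on $\R_+$, where
\[
\Psi(\xi)=(1+\xi_I)(1+\xi_F)-(1+\cM_I\xi_I)(1+\cM_F\xi_F)=\Lambda\xi+Q(\xi,\xi).
\]
Here $\Lambda\xi=\sum_j(\xi_j-\cM_j\xi_j)$, and $Q$ is the symmetric bilinear map with $Q(\xi,\xi)=\xi_I\xi_F-\cM_I\xi_I\,\cM_F\xi_F$. When $u^+=\bar u$, the last condition in \eqref{match} reads $\ell(\xi)=0$, where
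\[
\ell(\xi)=\int_0^T\gamma\;\pi_F*(\bar f\xi_F)\,dt-\xi_F(T)\,G[\bar f](T).
\]
If $\xi_F$ is supported in $[0,T-A_F]$, then
\begin{equation}\label{ellW}
\ell(\xi)=\int W\xi_F\,dt,\qquad W(t)=\bar f(t)\int_0^{A_F}\gamma(t+a)\pi_F(a)\,da,
\end{equation}
and $W$ is smooth.

\subsubsection{\bf The linearized equation}\label{linear}
In this part we only assume $T>L$. By (H4) we can label the two stages $1$ and $2$ so that $\alpha_1/A_1<\alpha_2/A_2$. We shall use spaces whose regularity increases in time at a rate between these two numbers. On such spaces, convolution by $k_2$ and deconvolution by $k_1$ are both compact.

Fix a small $\tau>0$ such that $t_0:=T-L-3\tau$ is positive, and such that $t_0>A_I$ if $T>L+A_I$. Choose $\kappa$, and then the $\varepsilon$ of Lemma~\ref{kernel}, so that
\begin{equation}\label{param}
\kappa(A_1-\tau)<\alpha_1<\kappa A_1,\qquad\kappa A_2<\alpha_2,\qquad\varepsilon<\tau,\qquad\kappa\varepsilon<1 .
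\end{equation}
Put $s(t)=\kappa\,(t-t_0-\tau)_+$. For a small $h>0$, fixed below, let $U_i=((i-1)h,(i+1)h)$ and
\[
\|v\|_\sigma^2=\sum_{i:\ U_i\cap[0,T]\ne\emptyset}\|v\|^2_{H^{\sigma+s(ih)}(U_i)},\qquad\sigma\in\R .
\]
Let $\cX^\sigma$ be the Hilbert space of distributions supported in $[0,T]$ with $\|v\|_\sigma<\infty$. On this space,
\begin{equation}\label{compare}
\|v\|_{H^\sigma(\R)}\lesssim\|v\|_\sigma\lesssim\|v\|_{H^{\sigma+\kappa(T+1)}(\R)} .
\end{equation}
The embedding $\cX^{\sigma+\delta}\subset\cX^\sigma$ is compact for $\delta>0$. Multiplication by a smooth function is bounded for each $\|\cdot\|_\sigma$, and $\|v\tilde v\|_\sigma\lesssim\|v\|_\sigma\|\tilde v\|_\sigma$ for $\sigma>1/2$.

Set $\cX=\cX^{7/4}\subset C^1(\R)$. Let $\cU$ be the Hilbert space of pairs $\xi$ such that $\xi_j$ vanishes for $t\le0$, is constant for $t\ge T-A_j$, and
\[
\|\xi\|_\cU^2:=\sum_j\big(\|\xi_j\|_{7/4}^2+\|\cM_j\xi_j\|_{7/4}^2\big)<\infty .
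\]
Since $\cM_j1=1$, the functions $\Lambda\xi$ and $Q(\xi,\tilde\xi)$ are supported in $[0,T]$ for $\xi,\tilde\xi\in\cU$. Hence the maps
\[
\cL=(\Lambda,\ell):\cU\to\cX\times\R,\qquad Q:\cU\times\cU\to\cX
\]
are bounded.

\begin{lemma}\label{parametrix}
There are $h,\delta>0$ and a linear map $S$ such that the following holds for every real $\sigma$.
\begin{itemize}
\item[(a)] $S$ is bounded from $\cX^\sigma$ to $\cX^\sigma\times\cX^\sigma$ and from $\cX$ to $\cU$, and $(Sv)_j$ is supported in $[0,T-A_j]$.
\item[(b)] $\Lambda S=\mathrm{Id}-\cK$, where $\cK:\cX^\sigma\to\cX^{\sigma+\delta}$ is bounded.
\item[(c)] If $v$ is supported in $[-L-1,t_0]$, then $\|v\|_\sigma+\|\cM_jv\|_{\sigma+\delta}\lesssim\|v\|_{H^\sigma(\R)}$ for $j=1,2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m$ gain $\alpha$ derivatives, let $D\subset[0,T]$ be compact, and suppose that
\begin{equation}\label{rule}
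s(t+a)-s(t)<\alpha\qquad\text{for all }t\in D,\ a\in\operatorname{supp}m .
\end{equation}
We claim that, for small $h$ and $\delta$, $\|m*v\|_{\sigma+\delta}\lesssim\|v\|_\sigma$ for all $\sigma$ and all $v$ supported in $D$. Write $v=\sum v_i$ using a partition of unity subordinate to the $U_i$. Then $m*v_i\in H^{\sigma+s(ih)+\alpha}(\R)$. Its support meets $U_l$ only if $t+a\in U_l$ for some $t\in D\cap U_i$ and $a\in\operatorname{supp}m$. In that case
\[
s(lh)-s(ih)\le s(t+a)-s(t)+2\kappa h\le\alpha-\delta,
\]
which proves the claim. We use it finitely many times, so one choice of $h$ and $\delta$ suffices.

Take a smooth $\chi$ equal to $1$ for $t\le T-A_2-\tau$ and to $0$ for $t\ge T-A_2$. For $v\in\cX^\sigma$, the part $\tilde v=(1-\chi)v$ is supported in $D=[t_0+2\tau+A_1,T]$. Define
\[
R\tilde v=\frac{y_1*\big((k_1*\bar u_1)\tilde v\big)}{\bar u_1},\qquad
R_1\tilde v=\frac{(y_1^0+y_1^1)*\big((k_1*\bar u_1)\tilde v\big)}{k_1*\bar u_1},
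\]
and set $(Sv)_1=-R\tilde v$ and $(Sv)_2=\chi v$. Lemma~\ref{kernel} gives $\cM_1R\tilde v=\tilde v+R_1\tilde v$. Therefore $\Lambda Sv=v-\cK v$, with
\[
\cK v=R\tilde v-R_1\tilde v+\cM_2(\chi v).
\]
The term $R\tilde v$ is supported in $[0,T-A_1]$, and the other two in $[0,T]$.

We check \eqref{rule} using \eqref{param}. For $k_2^0$ and $k_2^1$, and any $t$, the increment of $s$ is at most $\kappa\varepsilon<1$ and $\kappa A_2<\alpha_2$, respectively. For $y_1$, $y_1^0$, $y_1^1$ and $t\in D$, the increment equals $\kappa a$. This is at most
\[
-\kappa A_1<-\alpha_1,\qquad0<1,\qquad-\kappa A_1+\kappa\varepsilon<1-\alpha_1,
\]
respectively. So each term of $\cK$ is bounded from $\cX^\sigma$ to $\cX^{\sigma+\delta}$. This proves (b). Together with the formula for $\cM_1R\tilde v$, it also proves (a).

In (c), $s$ vanishes near the supports of $v$ and of $k_j^0*(\bar u_jv)$. On the support of $k_j^1*(\bar u_jv)$ we have $s\le\kappa(A_j-\tau)<\alpha_j$. The estimate follows for small $h$ and $\delta$.
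\end{proof}

\begin{lemma}\label{coker}
The spaces $\cL S\cX$ and $\cL\,\cU$ are closed and of finite codimension in $\cX\times\R$. Let $\Pi$ be the projection onto $Z=(\cX\times\R)/\cL\,\cU$. For every $n$,
\begin{equation}\label{weak}
|\Pi(v,0)|\le C_n\|v\|_{H^{-n}(\R)},\qquad v\in\cX .
\end{equation}
Every linear form that vanishes on $\cL\,\cU$ can be written $(v,v_0)\mapsto\int_0^T\psi v\,dt+\psi_0v_0$, with $\psi\in C^\infty[0,T]$ and $\psi_0\in\R$.
\end{lemma}

\begin{proof}
The operator $\cL S$ is a compact perturbation of $v\mapsto(v,0)$, so it is Fredholm. This gives the first assertion. Subtracting $\cL S\sum_{l<J}\cK^lv$ from $(v,0)$, we find
\[
\Pi(v,0)=\Pi\Big(\cK^Jv,\ -\sum_{l<J}\ell(S\cK^lv)\Big).
\]
By \eqref{ellW} and Lemma~\ref{parametrix}(a), $\ell\circ S$ is continuous for every norm $\|\cdot\|_\sigma$. Hence $|\Pi(v,0)|\lesssim\|v\|_{7/4-J\delta}$ for every $J$, and \eqref{compare} gives \eqref{weak}. By the Hahn--Banach theorem, a linear form on $Z$ is thus represented on $\cX$ by an element of $H^n(\R)$, for every $n$. All these representatives agree on $(0,T)$.
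\end{proof}

\subsubsection{\bf The missing directions}
A fast oscillation of amplitude $\eta$ produces, through $Q$, an average source term $-\eta^2/2$. This source has only one sign, but it is enough to fill $Z$.

\begin{lemma}\label{second}
Let $T>L+A_I$. There is a linear map $V:\R^m\to\ker\cL$, for some $m$, such that $\vartheta\mapsto\Pi(Q(V\vartheta,V\vartheta),0)$ has a regular zero.
\end{lemma}

\begin{proof}
We may assume $Z\neq\{0\}$.

\emph{Step 1: the vectors $\Pi(\eta^2,0)$, $\eta\in C_c^\infty(0,t_0)$, generate $Z$ as a convex cone.} Otherwise they lie in a half-space. Lemma~\ref{coker} then gives $(\psi,\psi_0)\ne0$ that annihilates $\cL\,\cU$, with $\psi\ge0$ on $(0,t_0)$.

Take $\xi_F=0$, and a smooth $\xi_I$ that vanishes for $t\le0$, increases strictly on $[0,t_0-A_I]$ and is constant afterwards. Then $\ell(\xi)=0$. Because $k_I>0$ just below $A_I$, the function $\Lambda\xi=\xi_I-\cM_I\xi_I$ is positive on $(0,t_0)$. It vanishes elsewhere. Hence $\psi=0$ on $[0,t_0]$.

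Next, testing with $\xi_F=0$ and $\xi_I\in C_c^\infty(0,T-A_I)$ gives
\begin{equation}\label{adj}
\frac{\psi(t)}{\bar b(t)}=\int_0^{A_I}k_I(a)\,\frac{\one_{[0,T]}\psi}{k_I*\bar b}(t+a)\,da,\qquad0<t<T-A_I .
\end{equation}
Suppose that $\psi\ne0$, and let its support begin at $t_1\in[t_0,T)$. By (F1), the support of the right side of \eqref{adj} begins at $t_1-A_I\in(0,T-A_I)$. The left side vanishes near that point, which is a contradiction. So $\psi=0$.

Finally, let $\xi_F$ increase smoothly from $0$ to $1$ on $[0,T-A_F]$. Then $\ell(\xi)\le(G[\bar f](T)-1)-G[\bar f](T)=-1$. Hence $\psi_0=0$ as well, and Step 1 is proved.

Choose $\eta_1,\dots,\eta_m$ such that the vectors $Z_i=\Pi(\eta_i^2,0)$ generate $Z$ as a convex cone. Since $-\sum Z_i$ lies in this cone, there is a relation $\sum\vartheta_i^2Z_i=0$ with all $\vartheta_i>0$. This point is a regular zero of $\vartheta\mapsto\sum\vartheta_i^2Z_i$.

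\emph{Step 2: oscillating elements of $\ker\cL$.} Let $\phi_{i,n}(t)=\eta_i(t)\cos(2^int)$. Fix $i$ and put
\[
\rho_n=\Lambda(\phi_{i,n},-\phi_{i,n})=\cM_F\phi_{i,n}-\cM_I\phi_{i,n} .
\]
This function is smooth. By Lemma~\ref{parametrix}(c), $\|\rho_n\|_0\lesssim\|\phi_{i,n}\|_{H^{-\delta}}\to0$ as $n\to\infty$. Take $J$ with $J\delta\ge7/4$ and set
\[
\tilde\xi^{i,n}=(\phi_{i,n},-\phi_{i,n})-S\sum_{l<J}\cK^l\rho_n\in\cU .
\]
The correction tends to $0$ in $L^2$. Moreover $\Lambda\tilde\xi^{i,n}=\cK^J\rho_n\to0$ in $\cX$, and $\ell(\tilde\xi^{i,n})\to0$ by \eqref{ellW}. As $\cL$ has closed range, there are $\xi^{i,n}\in\ker\cL$ with $\|\xi^{i,n}-\tilde\xi^{i,n}\|_\cU\to0$. Thus
\[
\xi^{i,n}=(\phi_{i,n},-\phi_{i,n})+o(1)\quad\text{in }L^2(0,T).
\]

\emph{Step 3: the quadratic terms.} The operators $\cM_j$ are compact on $L^2(0,T)$, so $\cM_j\xi_j^{i,n}\to0$ there. Therefore
\[
Q(\xi^{i,n},\xi^{l,n})=-\phi_{i,n}\phi_{l,n}+o(1)\quad\text{in }L^1(\R).
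\]
In $H^{-1}(\R)$ this tends to $-\eta_i^2/2$ if $l=i$, and to $0$ otherwise. Put $V_n\vartheta=\sum\vartheta_i\xi^{i,n}$. By \eqref{weak}, the quadratic maps $\Pi(Q(V_n\vartheta,V_n\vartheta),0)$ converge to $-\frac12\sum\vartheta_i^2Z_i$. By Step 1 and (F3), we can take $V=V_n$ for one large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{glue}]
Extend $u_j^-/\bar u_j-1$ to a function $\xi_j^-$ supported in $[-L-1,t_0]$, with $H^{7/4}$ norm $O(d)$. Let $\xi_j^+$ be $u_j^+/\bar u_j-1$ multiplied by a fixed cutoff, equal to $0$ for $t\le0$ and to $1$ for $t\ge T-A_j$. By Lemma~\ref{parametrix}(c), and for $n_0$ large, the expression $\|\cdot\|_\cU$ is $O(d)$ on both $\xi^-$ and $\xi^+$.

For $\xi\in\cU$ define $\Xi_j=\xi_j+\xi_j^-+(1+\xi_j(T))\,\xi_j^+$ and $u_j=\bar u_j(1+\Xi_j)$. The pair $u=(b,f)$ has history $u^-$. It satisfies $u_j=C_ju_j^+$ for $t\ge T-A_j$, with $C_j=1+\xi_j(T)$. In particular $\Psi(\Xi)=0$ for $t\ge T$. It remains to find a small zero of
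\[
\Phi(\xi)=\Big(\one_{t\ge0}\Psi(\Xi),\ \ G[f](T)-C_F\,G[f^+](T)\Big).
\]
Since $\Xi=\xi^-$ and $\xi=0$ for $t\le0$,
\[
\one_{t\ge0}\Psi(\Xi)=\Psi(\xi)+\one_{t\ge0}\Psi(\xi^-)+\big[\Psi(\Xi)-\Psi(\xi)-\Psi(\xi^-)\big].
\]
By compatibility, $\Psi(\xi^-)$ and its derivative vanish at $0$. Multiplication by $\one_{t\ge0}$ is bounded on such functions in $H^{7/4}$, so the second term is $O(d)$ in $\cX$. The bracket is supported in $[0,T]$. By the product estimate, it is a polynomial in $\xi$ of degree at most two, with values in $\cX$ and coefficients $O(d)$. The second component of $\Phi$ differs from $\ell$ by an affine map with coefficients $O(d)$. Hence, in $C^1$ on the unit ball of $\cU$,
\begin{equation}\label{expand}
\Phi(\xi)=\cL\xi+(Q(\xi,\xi),0)+O(d).
\end{equation}

Take $V$ from Lemma~\ref{second} and a small $\varrho>0$. In $C^1$ on bounded sets of $(\vartheta,\tilde\xi)\in\R^m\times\cU$,
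\[
\varrho^{-2}\,\Phi(\varrho V\vartheta+\varrho^2\tilde\xi)=\cL\tilde\xi+(Q(V\vartheta,V\vartheta),0)+O(\varrho+d\varrho^{-2}).
\]
By Lemma~\ref{second}, the main term has a regular zero. Let $\varrho=C_0\sqrt d$, with $C_0$ large and then $d_0$ small. By (F3), $\Phi$ has a zero with $\|\xi\|_\cU=O(\sqrt d)$. Then $\Xi=O(\sqrt d)$ in $C^1$ up to time $T$, and $u$ is positive.
\end{proof}

\subsection{Proof of Theorem \ref{local}}

\begin{proof}[Proof of (i)]
Apply Proposition~\ref{glue} with $u^+=\bar u$ and with the history of $(I_0,F_0)$. The function $q=(k_I*b)/f$ is positive and $C^1$. The boundary condition for $F_0$ gives $q(0)=1$, and \eqref{R} gives \eqref{lin}. By Lemma~\ref{transf} and \eqref{match}, the control \eqref{GP} steers the datum to the target. Each of $q'/q$, $p$ and $N$ differs from its reference value by $O(\sqrt d)$, and hence so does $P$.
\end{proof}

\begin{proof}[Proof of (ii)]
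The results of \S\ref{linear} and formula \eqref{expand} only require $T>L$. It is therefore enough to show that $\cL$ is onto. The inverse function theorem then gives a zero of $\Phi$ of size $O(d)$.

At a steady state, $\cM_j$ is convolution with the density $g_j$ of \eqref{gj}, and $W(t)=W_0e^{\nu t}$ with $W_0>0$. An annihilator $(\psi,\psi_0)$ of $\cL\,\cU$ satisfies
\begin{align*}
\psi(t)-\int g_I(a)\psi(t+a)\,da&=0&&\text{on }[0,T-A_I],\\
\psi(t)-\int g_F(a)\psi(t+a)\,da&=-\psi_0W_0e^{\nu t}&&\text{on }[0,T-A_F].
\end{align*}
All smooth complex solutions of this system annihilate $\cL S\cX$, so they form a finite-dimensional space. This space is invariant under $(\psi,\psi_0)\mapsto(\psi',\nu\psi_0)$.

Consider a generalized eigenvector of this map, with eigenvalue $-\zeta$. Then $\psi$ is a polynomial times $e^{-\zeta t}$, and $\psi_0=0$ unless $\zeta=-\nu$. By the second equation, $\psi\ne0$. The leading coefficient in the first equation gives $\widehat g_I(\zeta)=1$. Since $\widehat g_I(-\nu)>1$, we get $\psi_0=0$, and the second equation gives $\widehat g_F(\zeta)=1$. Non-resonance forces $\zeta=0$. As $\int ag_I\,da>0$, the first equation then shows that $\psi$ is constant.

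So every annihilator has $\psi$ constant and $\psi_0=0$. Take $\xi_F=0$ and a smooth nondecreasing, nonconstant $\xi_I$. Then $\Lambda\xi\ge0$ and $\Lambda\xi\ne0$, so the constant is zero.
\end{proof}

\begin{proof}[Proof of (iii)]
A datum steered in some time is steered in every larger time. We may thus assume $\max(A_I,A_F)<T<L$. Keep the labels $1,2$, and choose $\kappa$ such that
\[
\varepsilon_1:=\kappa A_1-\alpha_1>0,\qquad\varepsilon_2:=\alpha_2-\kappa A_2>0 .
\]
Choose $t_*\in(T-L,0)\subset(-A_1,0)$ such that the set $\Sigma=t_*+\mathbb ZA_1+\mathbb ZA_2$ does not contain $0$.

Let $\phi$ be $|t-t_*|^3$ times a cutoff that is supported in $(-A_1,0)$ and equals $1$ near $t_*$. By density, we can subtract an element of $C_c^\infty(-A_1,0)$ so that $(k_1*\phi)(0)=(k_1*\phi')(0)=0$. Adding a small nonzero multiple of $\phi$ to the history of $\bar u_1$ gives a compatible datum with $d$ as small as we like.

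Suppose that this datum is steered to the target in time $T$, and continue with $\bar P$. Extend $u_j$ by $\bar u_j$ to the left of $-A_j$. By \eqref{rep}, $u_j$ is a multiple of $\bar u_j$ for $t>T-A_j$. Define
\[
\rho_j(t)=\sup\{\sigma:\ u_j\in H^\sigma\text{ near }t\}-\kappa t,
\]
and define $\tilde\rho_j(t)$ in the same way for $k_j*u_j$. We have $\rho_j(t)=\infty$ for $t>T-A_j$. We also have $\rho_j(t)=\infty$ for $t<0$, except that $\rho_1(t_*)$ is finite. For $t>0$ the four factors in \eqref{R} are positive and locally Lipschitz. So the numbers $m_j=\inf_\Sigma\rho_j$ satisfy $m_1\in\R$ and $m_2>-\infty$.

The two decompositions of Lemma~\ref{kernel} give, respectively,
\begin{align}
\tilde\rho_j(t)&\ge\min\{\rho_j(t)+1,\ \rho_j(t-A_j)+\alpha_j-\kappa A_j\},\label{fw}\\
\rho_1(t-A_1)&\ge\varepsilon_1+\min\{\tilde\rho_1(t),\ \rho_1(t)+1\}.\label{bw}
\end{align}
For \eqref{bw}, write $u_1=y_1*(k_1*u_1)-y_1^0*u_1-y_1^1*u_1$, and note that the middle term is locally one derivative smoother than $u_1$. In addition, \eqref{R} shows that for $t>0$ each of $\rho_1,\rho_2,\tilde\rho_1,\tilde\rho_2$ is at least the minimum of the other three.

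Let $t-A_1\in\Sigma$ with $\rho_1(t-A_1)<\infty$. Then $t\ge t_*+A_1>T-A_2>0$, so $\rho_2(t)=\infty$. By \eqref{fw}, $\tilde\rho_2(t)\ge m_2+\varepsilon_2$, and hence $\tilde\rho_1(t)\ge\min\{m_1,m_2+\varepsilon_2\}$. Taking the infimum in \eqref{bw} gives $m_1\ge\varepsilon_1+\min\{m_1,m_2+\varepsilon_2\}$. Therefore $m_1>m_2$.

Now let $t\in\Sigma$ with $\rho_2(t)<\infty$. Then $0<t\le T-A_2$, so $t-A_1<t_*$ and $\rho_1(t-A_1)=\infty$. By \eqref{fw}, $\tilde\rho_1(t)\ge m_1+1$. Hence $\rho_2(t)\ge\min\{m_1,m_2+1,m_2+\varepsilon_2\}$. Taking the infimum gives $m_2\ge m_1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{global}}
When $q$ oscillates rapidly, the averages of $q$ and $1/q$ can be any two positive numbers whose product is at least $1$. So \eqref{R} relaxes to an inequality, which we solve explicitly.

\begin{proof}
By Proposition~\ref{wp}, it is enough to treat positive data. Let $\bar u,\bar E,\bar G,\bar q$ belong to the target.

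\emph{Step 1: a relaxed trajectory.} We construct $(b^\sharp,f^\sharp)$ with the history of $(I_0,F_0)$. For $t\ge0$ let $f^\sharp=C_F\bar f$, where
\[
C_F=\frac{1+\int_0^{A_F}\gamma\;\pi_F*(\one_{t<0}f^\sharp)}{1+\int_0^{A_F}\gamma\;\pi_F*(\one_{t<0}\bar f)} .
\]
The function $x^\sharp=k_F*f^\sharp$ is continuous and positive on $\R_+$. For $t\ge A_F$ we have $x^\sharp=C_F\,k_F*\bar f$ and $G[f^\sharp]=C_F\bar G$.

Put $\tilde b(t)=\one_{t\ge0}\,\bar b(t)\,e^{B\min(t,A_F)}$. For large $B$, we claim that
\[
\tilde b\,f^\sharp>(k_I*\tilde b)\,x^\sharp\ \text{ on }[0,L),\qquad\text{with equality on }[L,\infty).
\]
On $[0,A_F]$ this follows from $k_I*\tilde b\le CB^{-1}\tilde b$. For $t\ge A_F$ it follows from \eqref{R} for $\bar u$. Indeed, $\tilde b$ equals $e^{BA_F}\bar b$ from time $A_F$ on and is strictly smaller before. So $k_I*\tilde b<e^{BA_F}k_I*\bar b$ for $t<L$, with equality afterwards.

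For $t\ge0$ let $b^\sharp=B_1\tilde b$, so that $z^\sharp:=k_I*b^\sharp=z_0+B_1\,k_I*\tilde b$ is continuous and positive. The term $z_0$ vanishes after time $A_I<L$. Hence, for large $B_1$, we have $b^\sharp f^\sharp\ge z^\sharp x^\sharp$ on $\R_+$. The functions
\[
q_I=b^\sharp/x^\sharp,\qquad q_F=f^\sharp/z^\sharp
\]
are therefore continuous and positive, with $q_Iq_F\ge1$. For $t\ge L$, and with $C_I=B_1e^{BA_F}$, we have $b^\sharp=C_I\bar b$ and $q_I=1/q_F=(C_I/C_F)\bar q$.

\emph{Step 2: realization by oscillations.} Let $\rho=(1-(q_Iq_F)^{-2})^{1/2}$, which vanishes for $t\ge L$. The mean of $(1+\rho\cos\theta)^{-1}$ over a period is $(1-\rho^2)^{-1/2}=q_Iq_F$. Hence $q_I(1+\rho\cos nt)$ converges weakly-$*$ to $q_I$, and its reciprocal converges weakly-$*$ to $q_F$. Approximating these functions in $L^1(0,L)$, we obtain locally Lipschitz $q_n$, bounded above and away from zero on $[0,3L]$ uniformly in $n$, with
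\[
q_n(0)=1,\qquad q_n=q_I\ \text{ on }[L,\infty),\qquad q_n\overset{*}{\rightharpoonup}q_I,\qquad1/q_n\overset{*}{\rightharpoonup}q_F .
\]
By Lemma~\ref{transf}, each $q_n$ comes from a locally bounded control.

Let $(b_n,f_n)$ solve \eqref{lin} with $q=q_n$. By Gronwall's lemma, these functions are uniformly bounded on $[0,3L]$. The kernels have bounded variation, so $z_n-z_0$ and $x_n-x_0$ are uniformly Lipschitz there. Every uniform limit point $(z,x)$ of $(z_n,x_n)$ solves
\[
z=z_0+k_I*(\one_{t>0}\,q_Ix),\qquad x=x_0+k_F*(\one_{t>0}\,q_Fz).
\]
The unique solution of this linear Volterra system is $(z^\sharp,x^\sharp)$. Thus $(z_n,x_n)\to(z^\sharp,x^\sharp)$ uniformly, and $f_n\overset{*}{\rightharpoonup}f^\sharp$. It follows that
\begin{equation}\label{EG}
G_n(2L)\to C_F\bar G(2L),\qquad E_n(2L)=q_I(2L)\,G_n(2L)\to C_I\bar E(2L).
\end{equation}

\emph{Step 3: exact steering.} On $[L,3L]$ we have $b_n=q_Ix_n$ and $f_n=z_n/q_I$, with $q_I$ smooth. So these functions are uniformly Lipschitz there, and converge uniformly to $C_I\bar b$ and $C_F\bar f$. One more convolution shows that $b_n$ is bounded in $W^{2,\infty}(2L-A_I,3L)$ and $f_n$ in $W^{2,\infty}(2L-A_F,3L)$. By interpolation, the convergence holds in $H^{7/4}$ on these intervals.

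The state at time $2L$ is therefore compatible. By \eqref{rep} and \eqref{EG}, its distance $d$ to the target at time $2L$ tends to $0$. Since $T-2L>L+A_I$, Theorem~\ref{local}(i) applies on $[2L,T]$ for one large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{constr}}

\begin{proof}
Call a control admissible if it takes values in $[P_{\min},P_{\max}]$. By assumption, $P_c$ and all $P_\nu$ with $0<\nu\le\nu^*$ are interior to this interval. Below, $\varepsilon$ is chosen small first, then $\nu_1\in(0,\nu^*]$ small and $t_1$ large.

\emph{Step 1: reducing the population.} Apply $P=P_{\max}$. For $t>L$,
\[
I(0,t)\le\int k_F(a)F(0,t-a)\,da,\qquad F(0,t)\le\int k_I(a)e^{-(P_{\max}-\Gamma)a}I(0,t-a)\,da .
\]
Since $\widehat k_F(0)\,\widehat k_I(P_{\max}-\Gamma)<1$, both functions tend to $0$. By Proposition~\ref{wp}, we can restart the clock at a time when the history is positive and bounded by $\varepsilon$.

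\emph{Step 2: letting the age distributions settle.} Take $q=e^{\lambda(0)t}$, and put $\tilde b=e^{-\lambda(0)t}b/\widehat k_F(0)$. With the densities \eqref{gj} for $\nu=0$, system \eqref{lin} becomes
\[
\tilde b=g_F*f,\qquad f=g_I*\tilde b .
\]
Hence $\tilde b,f\le C\varepsilon$ for all $t$. As $G\ge1$, \eqref{rep} gives $p,N\le C\varepsilon$. By \eqref{GP}, the control $P=P_c-cp+\gamma N$ is admissible.

By (F2), applied with $g=g_I*g_F$, both $f$ and $\tilde b$ tend to a constant $f_\infty>0$. Their derivatives of every order tend to $0$, because the $g_j$ have bounded variation.

\emph{Step 3: starting a slow growth.} Equation \eqref{R} is invariant under time translations, and under multiplication of each component by a positive constant. As $t_1\to\infty$, the compatible history
\[
u^-(t)=f_\infty^{-1}\big(e^{-\lambda(0)t_1}b(t_1+t),\ f(t_1+t)\big)
\]
tends to $u^0$ in $C^2$. Apply Proposition~\ref{glue} with $T=2L$, $\bar u=u^0$ and $u^+=u^{\nu_1}$, and undo the translation and scaling. This continues $(b,f)$ beyond $t_1$, and $q=(k_I*b)/f$ remains locally Lipschitz. On $[t_1,t_1+2L]$ we have
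\[
q'/q=\lambda(0)+O(\sqrt d),\qquad qe^{-\lambda(0)t}=1+O(\sqrt d),\qquad\tilde b,f\le C\varepsilon .
\]
Thus $P=P_c+O(\varepsilon+\sqrt d)$ is admissible.

\emph{Step 4: reaching a small steady state.} For $t\ge t_1+2L-A_j$, the function $u_j$ is a multiple of $u_j^{\nu_1}$. Hence, for $t\ge t_1+2L$, \eqref{rep}--\eqref{GP} give
\[
q'/q=\lambda(\nu_1)-\nu_1,\qquad N'=N(\nu_1-\gamma N),\qquad(I,F)(\cdot,t)=\frac{\gamma N(t)}{\nu_1}\,(I_{\nu_1},F_{\nu_1}).
\]
So $N\le\max(C\varepsilon,\nu_1/\gamma)$ and $p\le CN$, and $P=P_c+O(\varepsilon+\nu_1)$ is admissible. The state is compatible and $\gamma N\to\nu_1$. After a finite wait, Theorem~\ref{local}(i) steers it to $(I_{\nu_1},F_{\nu_1})$ with an admissible control close to $P_{\nu_1}$.

\emph{Step 5: moving along the steady states.} Let $\nu\in[\nu_1,\nu^*]$. Apply Proposition~\ref{glue} with $\bar u=f_\nu u^\nu$, with the history of $f_{\nu'}u^{\nu'}$, and with $u^+=f_{\nu''}u^{\nu''}$. For all $\nu',\nu''$ in some open interval around $\nu$, this steers the steady state $\nu'$ to the steady state $\nu''$. The control is close to $P_\nu$, hence admissible. Finitely many such intervals cover $[\nu_1,\nu^*]$, so finitely many transfers reach $\nu^*$.
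\end{proof}

\begin{remark}\label{males}
The male compartment $M$ of \cite{BS} cannot be added to these theorems in general. Let $r=1/2$, $\mu_M=\mu_F$ and $\gamma>0$, and take positive data. Every steady state then has $M=F$. We show that $M(\cdot,T)=F(\cdot,T)$ forces $M_0=F_0$.

Let $(f_M,G_M)$ be the male analogue of $(f,G)$, and put $C=G(T)/G_M(T)$, $D=f-Cf_M$ and $H=G-CG_M$. For $t>0$ we have $D=F(0,t)H$ and $H'=\gamma\,\pi_F*D$. Moreover $D=0$ for $t>T-A_F$. Suppose that the support of $D$ ends at $t_1>-A_F$. Then $H$, and hence $\pi_F*D$, vanishes for $t>\max(t_1,0)$. By (F1), however, the support of $\pi_F*D$ ends at $t_1+A_F$. So $D=0$, which gives $H=0$, $C=1$ and $M_0=F_0$.
\end{remark}

\section{\bf Conclusion and outlook}\label{sec7}

For the aquatic and female compartments, and under (H1)--(H4), the controllability question of \cite{BS} has the following answer. A bounded control never extinguishes the population in finite time. It can nevertheless place both age distributions exactly on any regular trajectory, although it does not distinguish ages and never acts on adults. Under the conditions of Theorem~\ref{constr} with $P_{\min}=0$, removal of larvae alone suffices to reach a steady state.

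Several cases are not covered: equality in (H4), kernels that vanish to infinite order at the maximal age, fertility limited by males, and crowding mortality that depends on age. The optimal global time for positive data lies between $L$ and $3L+A_I$, and we do not know its value. It also remains to decide which seasonal trajectories can be reached from all data with $P\ge0$.

\appendix
\section{\bf Proofs of the preliminary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{transf}]
The products $EI$ and $GF$ solve $\partial_tv+\partial_av+\mu_jv=0$, with $j=I$ and $j=F$. Integration along characteristics gives \eqref{rep}. The boundary conditions then read $b/E=(k_F*f)/G$ and $f/G=(k_I*b)/E$, which is \eqref{lin}. The identities $G'=\gamma NG=\gamma\,\pi_F*f$ and $q'/q=E'/E-G'/G$ give \eqref{GP}.

Conversely, for given $q$, \eqref{lin} is a linear Volterra system with a unique global nonnegative solution. Define $G=G[f]$, $E=qG$, and then $I,F,P$ by \eqref{rep} and \eqref{GP}. We get $E(0)=G(0)=1$, $G'/G=\gamma N$ and $E'/E=P+cp-\Gamma$. Reversing the computation above gives \eqref{model}.
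\end{proof}

\begin{proof}[Proof of Lemma \ref{kernel}]
Let $Y_\alpha$, $\alpha\in\R$, be the Riemann--Liouville distributions supported in $(-\infty,0]$; see \cite[Sections 3.2 and 7.1]{Hor}. For $\alpha>0$, $Y_\alpha$ is a positive multiple of $(-a)_+^{\alpha-1}$. These distributions are smooth away from $0$, and satisfy $Y_0=\delta_0$ and $Y_\alpha*Y_{\alpha'}=Y_{\alpha+\alpha'}$. The product of $Y_\alpha$ with a test function gains $\alpha$ derivatives.

Take $\theta\in C_c^\infty(-\varepsilon,\varepsilon)$ equal to $1$ near $0$, and set $k_j^0=\theta k_j$ and $k_j^1=(1-\theta)k_j$. The first has bounded variation, so it gains one derivative. By (H3), there are $c_j>0$ and a test function $\tilde\theta$ such that
\[
k_j^1(\cdot+A_j)=c_j\,\theta Y_{\alpha_j}+\tilde\theta\,Y_{\alpha_j+1} .
\]
Define $y_j=c_j^{-1}(\theta Y_{-\alpha_j})(\cdot+A_j)$, $y_j^1=k_j^0*y_j$ and
\[
y_j^0=k_j^1*y_j-\delta_0=\big[(\theta Y_{\alpha_j})*(\theta Y_{-\alpha_j})-\delta_0\big]+c_j^{-1}(\tilde\theta Y_{\alpha_j+1})*(\theta Y_{-\alpha_j}).
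\]
The bracket is smooth, because the functions $(1-\theta)Y_{\pm\alpha_j}$ are smooth and all supports lie in one half-line. The last term gains one derivative. The remaining entries of the table follow because supports, singular supports and gains add under convolution.
\end{proof}

\end{document}
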